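# Sharp Limits on Margin Guarantees in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In online strategic classification, each agent may move their feature vector a distance of up to $2/c$ in order to be accepted, and the learner sees only the moved vector. Shen, Ho-Nguyen, Giang-Tran and Kılınç-Karzan showed that the maximum margin $d_*$ of the true features can be approached when $d_*>2/c$. We determine how far any algorithm can go beyond this condition. We count the rounds, out of $T$, in which the posted classifier misses a target margin $\rho<d_*$ on the agent's true features. For every cost norm, in large enough fixed dimension and data radius, and apart from boundary values of the parameters, there are three regimes. If $2/c<2d_*-\rho$, a deterministic learner keeps the count bounded. If $2d_*-\rho<2/c<4d_*-3\rho$, a randomized learner keeps it bounded, but every deterministic learner incurs $\Omega(T)$. If $2/c>4d_*-3\rho$, the optimal expected count is $\Theta(T^{1/m})$ with $m=\lfloor 2d_*/\rho\rfloor$, and the lower bound holds even for i.i.d. agents. Already in the plane, $d_*\ge 2/c$ is necessary and sufficient for attaining every target below $d_*$ with finitely many exceptions. The same analysis gives the optimal number of long manipulations.

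## 1 Introduction

A linear classifier is judged by its margin as well as by its predictions. When the data points are people who respond to the classifier, the margin has an economic meaning. Consider a lender whose applicants can improve their reported features at a cost. A qualified applicant with a small margin is accepted only after spending nearly the full value of the loan on manipulation. An unqualified applicant with a small margin would be accepted if manipulation became slightly cheaper.

Without strategic behavior, an online learner can enforce any margin below the maximum on all but finitely many arrivals, because it sees each violation and can correct it. Strategic behavior hides some violations. Every agent who manipulates stops on the decision boundary, whether the move was short or long. A learner can therefore predict every label correctly without knowing that its margin is poor.

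In this paper we find the optimal number of such violations. It can be bounded, it can be linear in the horizon $T$, and it can grow at each of the rates $T^{1/2},T^{1/3},T^{1/4},\dots$.

### 1.1 Literature

Strategic classification was formulated by Hardt et al. (2016), and Ahmadi et al. (2021) gave finite mistake bounds for its online linear version. The closest work to ours is Shen et al. (2024), whose model we adopt. For strictly convex norms with strictly convex duals, their strategic max-margin (SMM) algorithm makes finitely many mistakes whenever $d_*>0$. When $d_*>2/c$, it also causes finitely many manipulations and, for i.i.d. agents, converges to the maximum margin classifier. Under the same condition, their Proposition 1 implies that each target $\rho<d_*$ is missed only finitely often. Their Examples 2–4 show failures of their own algorithms, and leave open what other algorithms can do.

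Lower bounds for all algorithms are known for regret (Chen et al., 2020), and for mistakes under manipulation graphs or unknown manipulation radii (Ahmadi et al., 2023, 2024; Shao et al., 2023; Hutton et al., 2026). They do not apply to our question, in which the cost is known and the number of mistakes can always be kept finite. Our hard instances hide one index among several, as do the star-shaped examples in that literature.

For non-strategic data, bounds on the number of margin errors were given by Gentile (2001) and Kivinen et al. (2004). The cost that qualified agents pay for acceptance is the social burden of Milli et al. (2019).

Hidden errors also occur in apple tasting (Helmbold et al., 2000), where the only realizable minimax rates are $1$, $\sqrt T$ and $T$ (Raman et al., 2024). The case $m=2$ of our first algorithm uses the random probing idea of Helmbold et al. Our randomized lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011) and the repeated-convolution cutoffs in Hörmander (1983, Section 1.4). The effect it exploits is the instability of limited-angle tomography (Davison, 1983).

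### 1.2 Outline and contributions

Section 2 defines the model and margin errors, Section 3 presents two algorithms, and Section 4 proves matching upper and lower bounds. Our contributions are the following.

- Our main result is a lower bound of order $T^{1/m}$ for all randomized learners, however many mistakes they are willing to make (Theorem 5). Algorithm 1 attains this rate with finitely many mistakes (Theorem 2).
- We locate the threshold at which bounded error becomes impossible. It is different for deterministic learners (Theorems 2 and 4) and randomized learners (Theorems 3 and 5).
- We show that the threshold $2/c$ of Shen et al. cannot be lowered by any algorithm, if all targets below $d_*$ are to be met with finitely many exceptions (Corollary 1).
- When some manipulation is unavoidable, we show that moves longer than a given length can be made finite in number above twice the unavoidable length, and cannot below it (Corollary 2).

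### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$ and $\|\cdot\|_*$ is its dual. For a signed measure or an integrable function, $\|\cdot\|_1$ is the total absolute mass. We use the chain rule and data processing inequality for the Kullback–Leibler divergence, together with the standard bounds (Tsybakov, 2009, Section 2.4)

$$2\,|P(E)-Q(E)|^2\le \mathrm{KL}(P\|Q)\le\chi^2(P\|Q)=\int (p-q)^2/q .$$

## 2 Problem Setting

### 2.1 Classifiers and agent responses

An agent has true features $A\in\mathbb R^d$ and a label $\operatorname{label}(A)\in\{\pm1\}$. Reporting $x$ costs $c\|x-A\|$, and acceptance is worth $2$. The agent is thus willing to move a distance of at most

$$\alpha:=2/c .$$

A *classifier* is an affine function $f(x)=y^\top x+b$ with $\|y\|_*=1$, or one of the constants $\pm\infty$. It accepts a report $x$ when $f(x)\ge\alpha$. This is the offset convention of Shen et al., and the constants represent their case $y=0$.

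Agents move along a known, Borel measurable direction $v(y)$ with $\|v(y)\|=y^\top v(y)=1$. Their best response is

$$
r(A,f)=\begin{cases}A+(\alpha-f(A))\,v(y),&0\le f(A)<\alpha,\\ A,&\text{otherwise.}\end{cases}\tag{1}
$$

An agent is therefore accepted exactly when $f(A)\ge0$. A *mistake* is a rejected positive agent or an accepted negative agent.

### 2.2 The online problem

In round $t$ the learner posts a classifier $f_t$. It then observes $r_t=r(A_t,f_t)$ and $\operatorname{label}(A_t)$. The learner may randomize, in which case the agent responds to the realized $f_t$. The sequence of agents is chosen independently of the learner's random seed.

**Assumption 1 (Margin and boundedness).** We have $\|A_t\|\le D$ for all $t$, and some nonconstant classifier $f_*$ satisfies $\operatorname{label}(A_t)f_*(A_t)\ge d_*>0$ for all $t$.

The learner may know $D$, $d_*$ and the horizon.

### 2.3 Margin errors

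We allow different targets for the two labels.

**Definition 1.** Fix $\rho_+>0$ and $\rho_-\ge0$. A classifier $f$ makes a *margin error* on a positive agent $A$ if $f(A)<\rho_+$, and on a negative agent $A$ if $f(A)\ge-\rho_-$.

Every mistake is a margin error. Errors on negative agents are visible to the learner, because (1) gives

$$f(r(A,f))\ge-\rho_-\iff f(A)\ge-\rho_- .\tag{2}$$

Errors on positive agents need not be visible.

Two quantities govern the problem:

$$\sigma:=2d_*-\rho_+-\rho_-,\qquad \mu:=\alpha-\rho_+ .$$

The *slack* $\sigma$ is the part of the gap between the classes that the targets leave unused. We always assume $\sigma>0$. When $\mu\ge0$, it is the longest move a positive agent can make without a margin error.

Let $M_T^{\rm rand}$ be the minimax expected number of margin errors in $T$ rounds, over all learners and all sequences satisfying Assumption 1. Define $M_T^{\rm det}$ in the same way for deterministic learners.

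## 3 Algorithms

For $0\le s<\sigma$, call $f$ *$s$-correct* if $f(A_t)\ge\rho_++s$ for all positive agents and $f(A_t)<-\rho_-$ for all negative agents. Both algorithms search a finite list for such a classifier.

**Lemma 1.** For $0\le s<\sigma$ there is a finite set $\mathcal F_s$ of nonconstant classifiers that contains an $s$-correct member for every sequence satisfying Assumption 1. It can be chosen so that $\|\cdot\|_*$ is differentiable at the gradient of each member.

*Proof of Lemma 1.* Truncating the intercept of $f_*$ to $[-D-d_*,D+d_*]$ preserves Assumption 1. Put $\delta=(\sigma-s)/2$ and $g=f_*+d_*-\rho_--\delta$. Then $g\le-\rho_--\delta$ on negative agents and $g\ge\rho_++s+\delta$ on positive agents. Hence any $f$ with $|f-g|<\delta$ on the ball of radius $D$ is $s$-correct.

The possible $g$ lie in a compact set. The points of differentiability are dense in the dual unit sphere, by homogeneity and Rockafellar (1970, Theorem 25.5). A finite net therefore suffices. ∎

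### 3.1 Threshold ladder algorithm

Algorithm 1 keeps a reference classifier and occasionally raises its threshold by a multiple of $\rho_+$. An agent who suffers a hidden error at one threshold is rejected, and so revealed, at the next.

> **Algorithm 1 (Threshold ladder).** The inputs are $s\in[0,\sigma)$ and independent nonnegative random integers $J_1,J_2,\dots$. Let $g$ be the first member of $\mathcal F_s$. In round $t$:
>
> 1. Post $f_t=g-J_t\rho_+$, and observe $r_t$ and the label.
> 2. Raise an *alarm* if the label is $-1$ and $f_t(r_t)\ge-\rho_-$, or if the label is $+1$ and $g(r_t)<\rho_++s$.
> 3. After an alarm, replace $g$ by the next member of $\mathcal F_s$.

### 3.2 Cross-checking algorithm

Algorithm 2 tests one candidate $f$ on responses to another candidate $g$. For the test to be valid, manipulation must not lower the value of $f$. We arrange this by tilting $g$.

For $f,g\in\mathcal F_s$ with gradients $y,z$ respectively, define

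$$\lambda:=\max\{\lambda'\ge0:\|z+\lambda' y\|_*\le1\},\qquad [g,f]:=g+\lambda(f+\rho_-).$$

The gradient of $[g,f]$ has dual norm $1$, and $[f,f]=f$.

**Lemma 2.** For every agent $A$ we have $f(r(A,[g,f]))\ge f(A)$. If $[g,f]$ makes a margin error on $A$, then so does $f$ or $g$.

*Proof of Lemma 2.* Let $v=v(z+\lambda y)$. The first claim follows once we show $y^\top v\ge0$. If $\lambda>0$, this holds because $z^\top v+\lambda y^\top v=1$ and $z^\top v\le1$. If $\lambda=0$, then $v$ is the gradient of the dual norm at $z$. So $y^\top v$ is the derivative at $0$ of $\lambda'\mapsto\|z+\lambda'y\|_*$. This function equals $1$ at $0$ and exceeds $1$ for $\lambda'>0$, so the derivative is nonnegative.

Now suppose neither $f$ nor $g$ errs on $A$. Then $\lambda(f(A)+\rho_-)$ is nonnegative if $A$ is positive and nonpositive if $A$ is negative. Hence $[g,f]$ does not err. ∎

> **Algorithm 2 (Cross-checking).** The input is $s\in[0,\sigma)$. Set $W=\mathcal F_s$. In round $t$:
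>
> 1. Draw $(g,f)$ uniformly from $W\times W$, post $[g,f]$, and observe $r_t$ and the label.
> 2. If the label is $+1$ and $f(r_t)<\rho_++s$, delete $f$ from $W$.
> 3. If the label is $-1$, $g=f$ and $f(r_t)\ge-\rho_-$, delete $f$ from $W$.

## 4 Theoretical Guarantees

We first state the overall result and two consequences. They are deduced from Theorems 2–5 in Section 4.6. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

**Theorem 1.** Fix $c,d_*,\rho_+,\rho_-$ and let $m=2+\lfloor\sigma/\rho_+\rfloor$. For every sufficiently large $d$, every norm on $\mathbb R^d$ and every sufficiently large $D$, the rates in Table 1 hold. The upper bounds hold for all $d$ and $D$.

| Regime | Same regime when $\rho_+=\rho_-=\rho$ | $M_T^{\rm det}$ | $M_T^{\rm rand}$ |
|---|---|---|---|
| $\mu<\sigma$ | $2/c<2d_*-\rho$ | $O(1)$ | $O(1)$ |
| $\sigma<\mu<2\sigma$ | $2d_*-\rho<2/c<4d_*-3\rho$ | $\Theta(T)$ | $O(1)$ |
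| $\mu>2\sigma$, $\ \sigma/\rho_+\notin\mathbb Z$ | $2/c>4d_*-3\rho$, $\ 2d_*/\rho\notin\mathbb Z$ | $\Theta(T)$ | $\Theta(T^{1/m})$ |

*Table 1: Minimax numbers of margin errors. For equal targets, $m=\lfloor 2d_*/\rho\rfloor$.*

**Corollary 1 (The threshold $2/c$).** Take any $d\ge2$, any norm, and equal targets $\rho\in(0,d_*)$.

(a) If $d_*\ge2/c$, then $M_T^{\rm det}=O(1)$.

(b) If $d_*<2/c$ and $5\rho>\max\{4d_*,\,6d_*-2/c\}$, then for all large $D$ we have $M_T^{\rm det}=\Theta(T)$ and $M_T^{\rm rand}=\Theta(\sqrt T)$. Moreover, no learner makes finitely many margin errors almost surely on every sequence.

Next suppose $d_*<1/c$. On data whose maximum margin is $d_*$, a classifier that makes no mistakes cannot keep all moves below a length smaller than $\mu_*:=2/c-2d_*$. With $\rho_-=0$ and $\rho_+=2/c-\mu$, a margin error is exactly a mistake or a move longer than $\mu$.

**Corollary 2 (Long manipulations).** Let $d_*<1/c$ and $\mu_*<\mu<2/c$, and count mistakes and moves longer than $\mu$. For $d$ and $D$ as in Theorem 1, we have $M_T^{\rm det}=\Theta(T)$, and:

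(a) if $\mu>2\mu_*$, then $M_T^{\rm rand}=O(1)$;

(b) if $\mu<2\mu_*$ and $x:=2d_*/(2/c-\mu)$ is not an integer, then $M_T^{\rm rand}=\Theta(T^{1/\lceil x\rceil})$.

### 4.1 Guarantees for Algorithm 1

**Theorem 2.** Suppose Assumption 1 holds, and write $N=|\mathcal F_s|$.

(a) If $\mu<\sigma$, choose $s\in[0,\sigma)$ with $s>\mu$, and take $J_t=0$. Then Algorithm 1 makes at most $N$ margin errors.

(b) Let $m\ge2$ be an integer with $s:=(m-2)\rho_+<\sigma$. Take $J_t\in\{0,\dots,m-1\}$ with $\Pr(J_t\ge j)=t^{-j/m}$ for $0\le j\le m-1$. Then Algorithm 1 makes at most $N$ mistakes. For every $T$, its expected number of margin errors in $T$ rounds is at most $(N+m)T^{1/m}$.

The list $\mathcal F_s$ can be exponentially large in $d$. For the Euclidean norm, the SMM update of Shen et al. can replace it. The following is proved in Appendix A.

**Proposition 1.** For the $\ell_2$-norm, $g$ can be updated by solving one maximum margin problem per alarm, so that Theorem 2 holds with $N=2+16(D+\alpha)^2/(\sigma-s)^2$.

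*Proof of Theorem 2.* At an alarm on a negative agent, (2) gives $g(A_t)\ge f_t(A_t)\ge-\rho_-$. At an alarm on a positive agent, $g(A_t)\le g(r_t)<\rho_++s$. So an $s$-correct $g$ never raises an alarm, and there are at most $N$ alarms. By (2), every error on a negative agent raises one.

(a) At an error on a positive agent, $g(r_t)\le\max\{\alpha,g(A_t)\}<\rho_++s$. Thus every error raises an alarm.

(b) A rejected positive agent has $r_t=A_t$ and $g(A_t)<J_t\rho_+\le\rho_++s$. Thus every mistake raises an alarm.

Let $q_t=t^{-1/m}$ and condition on the past. For a positive $A_t$, let $j\ge0$ be the least integer with $g(A_t)<(j+1)\rho_+$. An error occurs exactly when $J_t\ge j$, and the agent is rejected when $J_t\ge j+1$. If $j\le m-2$, the second event has $q_t$ times the probability of the first. If $j\ge m-1$, the first has probability at most $q_t^{m-1}$. For either label, therefore,

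$$\Pr(\text{error in round }t)\le q_t^{-1}\Pr(\text{alarm in round }t)+q_t^{m-1}.$$

Summing over $t\le T$, and using $\sum_{t\le T}t^{-1+1/m}\le mT^{1/m}$, gives the bound. ∎

### 4.2 Guarantees for Algorithm 2

**Theorem 3.** Suppose Assumption 1 holds and $\mu<2\sigma$. Choose $s\in[0,\sigma)$ with $\mu\le2s$. Then the expected total number of margin errors of Algorithm 2 is at most $|\mathcal F_s|^3$.

*Proof of Theorem 3.* Fix an $s$-correct $f^\circ\in\mathcal F_s$. By Lemma 2 and (2), it is never deleted.

Condition on the past, and suppose some pair in $W\times W$ would produce an error on $A_t$. By Lemma 2, some $f\in W$ errs on $A_t$. We find a pair that deletes $f$.

If $A_t$ is negative, or if $A_t$ is positive and $f(A_t)<0$, the pair $(f,f)$ does so. Otherwise $A_t$ is positive and $0\le f(A_t)<\rho_+$. Then

$$[f^\circ,f](A_t)\ge f^\circ(A_t)\ge\rho_++s .$$

In response to $[f^\circ,f]$, the agent moves at most $\max\{0,\mu-s\}\le s$. Hence $f(r_t)\le f(A_t)+s<\rho_++s$, and $f$ is deleted.

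In every round, the probability of an error is thus at most $|\mathcal F_s|^2$ times the probability of a deletion. There are at most $|\mathcal F_s|$ deletions. ∎

### 4.3 A family of hard populations

For the lower bounds, let $d\ge2$ and set

$$\sigma_d:=\frac{d}{d-1}\,\sigma .$$

We place positive agents near the vertices of a large horizontal simplex, and a negative agent at its center. The learner can lower its threshold at some vertices, but the central agent prevents it from doing so at all of them.

Choose $y_0,v_0$ with $\|y_0\|_*=\|v_0\|=y_0^\top v_0=1$. Call $y_0^\top x$ the *height* of $x$, and let $H=\{x:y_0^\top x=0\}$. Choose $u_1,\dots,u_d$ that span $H$ and sum to zero. Given $\varepsilon>0$, put

$$w:=\sigma+4\varepsilon,\qquad G:=\rho_++\sigma_d+6\varepsilon .$$

For $L\ge G$ and $R>0$, let $U_i:=\{x:\|x-Ru_i\|\le L\}$. There are $2d+1$ *anchors*:

- the negative agent $-\rho_-v_0$;
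- the negative agents $Ru_i-(\rho_-+w)v_0$ for $i\in[d]$;
- the positive agents $Ru_i+Gv_0$ for $i\in[d]$.

The population $\mathcal A_i$ consists of the negative anchors and two kinds of positive agents:

- all points of $U_1\cup\dots\cup U_d$ of height at least $G$;
- all points of $U_i$ of height at least $\rho_+-2\varepsilon$.

Only the second kind depends on $i$. Let $D_0$ be the largest norm of a point in these populations.

Call a classifier *admissible* if it makes no margin error on any anchor. The *threshold* of $f$ at vertex $i$ is $\tau_i=\tau_i(f):=-f(Ru_i)$.

**Lemma 3.** Given $\varepsilon$ and $L$, the following hold for all large $R$.

(a) Each $\mathcal A_i$ is separable with margin at least $d_*$.

(b) Every admissible classifier is nonconstant, say $f(x)=y^\top x+b$. It satisfies $y_0^\top v(y)\ge1/2$ and

$$\max_i\tau_i>0,\qquad -w<\tau_i\le G-\rho_+\quad(i\in[d]),\tag{3}$$

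$$|f(x)-(y_0^\top x-\tau_i)|\le\varepsilon\quad(i\in[d],\ x\in U_i).\tag{4}$$

*Proof of Lemma 3.* (a) Define $\zeta$ by $\zeta^\top v_0=0$, $\zeta^\top u_i=w$, and $\zeta^\top u_j=-w/(d-1)$ for $j\ne i$. This is consistent because the values on the $u_j$ sum to zero. Let $z=y_0+\zeta/R$. Every negative anchor $x$ has $z^\top x\le-\rho_-$.

For large $R$, every $x\in U_j$ satisfies $z^\top x\ge y_0^\top x+\zeta^\top u_j-\varepsilon$. On the two kinds of positive agents, $z^\top x$ is therefore at least

$$G-\frac{w}{d-1}-\varepsilon\qquad\text{and}\qquad\rho_++w-3\varepsilon,$$

respectively. Both are at least $\rho_++\sigma+\varepsilon$. So $z$ separates the classes with a gap of at least $2d_*+\varepsilon$. Since $\|z\|_*\to1$ as $R\to\infty$, (a) follows.

(b) A constant classifier errs on some anchor. Let $\beta=y^\top v_0\le1$. The central anchor gives $b<\rho_-(\beta-1)\le0$. The average of the $\tau_i$ is $-b$, so it is positive. The other anchors give

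$$-w\le\rho_--(\rho_-+w)\beta<\tau_i\le G\beta-\rho_+\le G-\rho_+ .$$

This proves (3), and it also shows $\beta>0$.

It follows that $|y^\top u_i|=|\tau_i+b|/R\le(G+w)/R$. The functional $y-\beta y_0$ vanishes at $v_0$ and is $O(1/R)$ at each $u_i$. These vectors span $\mathbb R^d$, so $\|y-\beta y_0\|_*=O(1/R)$, uniformly over admissible $f$. As $y$ and $y_0$ have dual norm $1$ and $\beta>0$, we obtain $\|y-y_0\|_*=O(1/R)$.

The left side of (4) equals $|(y-y_0)^\top(x-Ru_i)|\le L\|y-y_0\|_*$. Also $y_0^\top v(y)\ge1-\|y-y_0\|_*$. Both remaining claims follow for large $R$. ∎

### 4.4 Lower bound for deterministic learners

**Theorem 4.** Let $d\ge2$ and $\mu>\sigma_d$. For every norm there is $D_0$ such that $M_T^{\rm det}\ge T/d$ for all $D\ge D_0$ and all $T$.

*Proof of Theorem 4.* Choose $\varepsilon$ with $3\varepsilon<\rho_+$ and $G+\varepsilon\le\alpha$. Apply Lemma 3 with $L=G+\alpha$. We simulate the learner. In each round we define an index $i_t$ and two agents $A_t,A_t'$ with the same label and the same response to $f_t$. The agent $A_t$ will belong to every population. The agent $A_t'$ will belong to $\mathcal A_{i_t}$, and $f_t$ will err on it.

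If $f_t$ is inadmissible, let $A_t=A_t'$ be an anchor on which it errs, and set $i_t=1$.

Otherwise, use (3) to choose $i=i_t$ with $\tau_i>0$. Define the positive agents

$$A_t'=Ru_i+(\tau_i+\rho_+-2\varepsilon)v_0,\qquad A_t=r(A_t',f_t).$$

The height of $A_t'$ lies in $[\rho_+-2\varepsilon,G]$, so $A_t'\in\mathcal A_i$. By (4), $0<f_t(A_t')<\rho_+<\alpha$. Thus $f_t$ errs on $A_t'$, and this agent manipulates.

Consequently $A_t\in U_i$ and $f_t(A_t)=\alpha$. By (4), the height of $A_t$ is at least $\alpha+\tau_i-\varepsilon\ge G$, so $A_t$ belongs to every population. Finally, $r(A_t,f_t)=A_t=r(A_t',f_t)$.

Some index $i$ equals $i_t$ in at least $T/d$ rounds. Present $A_t'$ in those rounds and $A_t$ in all others. This sequence lies in $\mathcal A_i$ and reproduces the simulated observations. It therefore causes at least $T/d$ errors. ∎

### 4.5 Lower bound for randomized learners

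**Theorem 5.** Let $d\ge2$, $\mu>\sigma+\sigma_d$ and $m=2+\lfloor\sigma_d/\rho_+\rfloor$. For every norm there are $D_0$ and $T_0$ such that the following hold for all $D\ge D_0$ and every learner.

(a) For each $T\ge T_0$, there is a distribution whose support satisfies Assumption 1 and for which $T$ i.i.d. agents cause, in expectation, at least

$$\frac{(T/d)^{1/m}}{256\,d^3m^3}$$

margin errors.

(b) There is an infinite sequence satisfying Assumption 1 on which the learner makes infinitely many margin errors with positive probability.

The proof finds two consecutive threshold levels that the learner uses with very different frequencies. It then adds rare positive agents who suffer an error at the lower level and are rejected only at the upper one.

The difficulty is that accepted agents also carry information about their heights. A randomized learner can vary the direction of manipulation and compare the resulting projections. We hide the added agents by changing the distribution of the other positive agents, so that the first $\Theta(\log T)$ moments of the height stay the same.

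Since $\mu>\sigma+\sigma_d$ and $(m-1)\rho_+>\sigma_d$, we can fix $\varepsilon>0$ with

$$3\varepsilon<\rho_+,\qquad G+w+2\varepsilon\le\alpha,\qquad (m-1)(\rho_+-3\varepsilon)>G-\rho_+ .\tag{5}$$

Put $B=G+\varepsilon$.

**Lemma 4.** There are constants $S$ and $K_0$, independent of $L$ and $R$, with the following property. For every $K\ge K_0$ there are an integer $1\le k\le\log K$, heights $h_1,\dots,h_k\in[G,B]$, and a random vector $Z\in H$ with $\|Z\|\le S$. For each $h_0\in[0,G]$ there are real weights $\omega_1,\dots,\omega_k$ such that $\sum_l\omega_l=1$, $\sum_l|\omega_l|\le K^{1/4}$, and

$$\Big\|\operatorname{Law}(Z+h_0u)-\sum_{l=1}^k\omega_l\operatorname{Law}(Z+h_lu)\Big\|_1\le K^{-m}\tag{6}$$

for all $u\in H$ with $\|u\|\le3$.

*Proof of Lemma 4.* Let $C_0=2eB/\varepsilon$, $K_0=C_0^4$ and $k=\lfloor\log K/(4\log C_0)\rfloor$. Then $K^{1/8}\le C_0^k\le K^{1/4}$. Take $h_l=G+\varepsilon l/k$ and the Lagrange weights

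$$\omega_l=\prod_{n\in[k]\setminus\{l\}}\frac{h_0-h_n}{h_l-h_n}.$$

They satisfy $p(h_0)=\sum_l\omega_lp(h_l)$ for every polynomial $p$ of degree less than $k$. In particular they sum to $1$. Using $k^k/k!\le e^k$,

$$\sum_l|\omega_l|\le\sum_{l=1}^k\frac{(Bk/\varepsilon)^{k-1}}{(l-1)!\,(k-l)!}=\frac{(2Bk/\varepsilon)^{k-1}}{(k-1)!}\le C_0^k .$$

Fix a smooth probability density $\phi$ on $H$ supported in the unit ball. Let $C_1=\sup\{\|\partial_u\phi\|_1:u\in H,\ \|u\|\le3\}$ and $S=2eBC_1C_0^{8m+1}$. Define $Z=(S/k)(Z_1+\dots+Z_k)$, where the $Z_n$ are independent with density $\phi$. Then $\|Z\|\le S$.

The density $\psi$ of $Z$ is a $k$-fold convolution. Placing one derivative on each factor gives

$$\|\partial_u^k\psi\|_1\le(C_1k/S)^k .$$

The density of $Z+hu$ is $\psi(\cdot-hu)$. By Taylor's formula with integral remainder, for $h\in[0,B]$ it equals a polynomial in $h$ of degree less than $k$, plus a remainder of $L^1$-norm at most

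$$\frac{B^k}{k!}\Big(\frac{C_1k}{S}\Big)^k\le\Big(\frac{eBC_1}{S}\Big)^k .$$

The polynomial parts cancel in (6). The left side of (6) is therefore at most

$$(1+C_0^k)\Big(\frac{eBC_1}{S}\Big)^k\le\Big(\frac{2eBC_0C_1}{S}\Big)^k=C_0^{-8mk}\le K^{-m}.\qquad∎$$

Now apply Lemma 3 with $L=S+B$. This fixes $R$ and $D_0$, independently of $K$. Fix an integer $K_1\ge\max\{K_0,4d+2\}$ such that $4d\log K\le\sqrt K$ for all $K\ge K_1$.

**Levels.** For $0\le j\le m-1$ put $\theta_j=j(\rho_+-3\varepsilon)$. Let $\mathcal C_{i,j}$ be the set of classifiers that are inadmissible or have $\tau_i\ge\theta_j$. By (3), every classifier lies in some $\mathcal C_{i,0}$. By (3) and (5), $\mathcal C_{i,m-1}$ consists exactly of the inadmissible classifiers.

**Distributions.** Given $K\ge K_1$, let $Q_{i,h}$ be the law of the positive agent $Ru_i+Z+hv_0$. For $h\in[0,B]$, this agent lies in $U_i$ and has height $h$. Let $P^K$ be the mixture with weight $1/(4d+2)$ on each anchor and weight $1/(2dk)$ on each $Q_{i,h_l}$, for $i\in[d]$ and $l\in[k]$. Its support lies in every population.

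For $i\in[d]$ and $0\le j\le m-2$, set

$$h_0:=\theta_j+\rho_+-2\varepsilon=\theta_{j+1}+\varepsilon .$$

Since $(m-2)\rho_+\le\sigma_d$, we have $h_0\in[\rho_+-2\varepsilon,G]$. With the weights of Lemma 4, and for $0\le\eta\le1/K$, define

$$P^K_{i,j,\eta}:=P^K+\eta\Big(Q_{i,h_0}-\sum_{l=1}^k\omega_lQ_{i,h_l}\Big).$$

**Lemma 5.** The measure $P^K_{i,j,\eta}$ is a probability distribution supported in $\mathcal A_i$. For a classifier $f$, let $O$ and $O'$ be the laws of the response and label under $P^K$ and $P^K_{i,j,\eta}$, respectively.

(a) If $f\in\mathcal C_{i,j}$, then $f$ errs with probability at least $\eta$ under $P^K_{i,j,\eta}$.

(b) For every $f$, $\mathrm{KL}(O\|O')\le2\eta$.

(c) If $f\notin\mathcal C_{i,j+1}$, then $\mathrm{KL}(O\|O')\le\eta K^{-m}$.

*Proof of Lemma 5.* We have $\eta|\omega_l|\le K^{-3/4}\le1/(4dk)$, so every component of $P^K$ keeps at least half its weight. The weights still sum to $1$, and the new component $Q_{i,h_0}$ is supported in $\mathcal A_i$. This proves the first claim and shows $O'\ge O/2$.

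(a) An inadmissible $f$ errs with probability at least $1/(4d+2)\ge\eta$. If $f$ is admissible and $\tau_i\ge\theta_j$, then (4) gives $f\le h_0-\theta_j+\varepsilon<\rho_+$ on the support of $Q_{i,h_0}$. This component has weight $\eta$.

(b) By data processing, the divergence is at most the $\chi^2$-divergence between the two vectors of mixture weights. That is at most

$$\eta+4dk\,\eta^2\sum_l\omega_l^2\le\eta+\sqrt K\,\eta^2\sqrt K\le2\eta .$$

(c) Here $f$ is admissible and $-w<\tau_i<\theta_{j+1}$. By (4) and (5), every $x\in U_i$ with height in $[h_0,B]$ satisfies

$$0<h_0-\tau_i-\varepsilon\le f(x)<B+w+\varepsilon\le\alpha .$$

So all agents drawn from $Q_{i,h_0},\dots,Q_{i,h_k}$ manipulate. With $v=v(y)$, their response is $\pi(x)=x+(\alpha-f(x))v$. The affine map $\pi$ is unchanged when a multiple of $v$ is added to its argument.

Let $u=v_0-v/(y_0^\top v)$. Then $u\in H$, and $\|u\|\le3$ by Lemma 3. Moreover,

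$$\pi(Ru_i+Z+hv_0)=\pi(Ru_i+Z+hu).$$

The response is thus a function of $Z+hu$, and this function does not depend on $h$. Hence (6) gives $\|O-O'\|_1\le\eta K^{-m}$. Since $O'\ge O/2$, the densities satisfy $|o-o'|\le o'$. Therefore $\mathrm{KL}(O\|O')\le\chi^2(O\|O')\le\|O-O'\|_1$. ∎

**Blocks.** Divide time into one or more consecutive blocks. Block $n$ has $dK_n^m$ rounds, where $K_n\ge K_1$ is an integer; for a single block we write $K$ in place of $K_n$. Let $\mathbb P$ be the law of the interaction when agents are independent and drawn from $P^{K_n}$ in block $n$.

Call $(i,j)$ *frequent* in block $n$ if the learner posts a member of $\mathcal C_{i,j}$ in at least $K_n^{m-j}$ of its rounds. In every block, some $(i,0)$ is frequent.

**Lemma 6.** Fix $i\in[d]$, $0\le j\le m-2$ and numbers $\kappa_n\in[0,1]$. Let $\mathbb P'$ be the law of the interaction when block $n$ instead uses $P^{K_n}_{i,j,\eta_n}$, where $\eta_n=\kappa_nK_n^{-(m-j-1)}$. Let $E$ be an event determined by the posted classifiers, on which $(i,j+1)$ is frequent in no block with $\kappa_n>0$. Then

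$$\mathbb P'(E)\ge\mathbb P(E)-\Big(2\sum_n\kappa_n\Big)^{1/2}.$$

*Proof of Lemma 6.* Consider the transcript made up of the learner's seed, classifiers and observations. Stop it as soon as a posted classifier makes $(i,j+1)$ frequent in a block with $\kappa_n>0$, before the response to that classifier. On $E$ it is never stopped, so $E$ is determined by the stopped transcript.

Apply the chain rule to the stopped transcript. Blocks with $\kappa_n=0$ contribute nothing. Any other block contains fewer than $K_n^{m-j-1}$ observed rounds with a classifier in $\mathcal C_{i,j+1}$. By Lemma 5, it contributes at most

$$2\eta_nK_n^{m-j-1}+dK_n^m\cdot\eta_nK_n^{-m}=2\kappa_n+d\eta_n\le3\kappa_n .$$

The divergence of an infinite transcript is the supremum over its finite prefixes. The total is therefore at most $3\sum_n\kappa_n$, and Pinsker's inequality gives the claim. ∎

*Proof of Theorem 5.* (a) Let $T_0=dK_1^m$. Use a single block with $K=\lfloor(T/d)^{1/m}\rfloor\ge\frac12(T/d)^{1/m}$, and ignore errors in any remaining rounds.

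Suppose that, with $\mathbb P$-probability at least $1/2$, the learner posts at least $K$ inadmissible classifiers in the block. Each errs with conditional probability at least $1/(4d+2)$. The expected number of errors under $P^K$ is then at least $K/(8d+4)$, which suffices.

Otherwise, with probability at least $1/2$, some $(i,0)$ is frequent while $(i,m-1)$ is not. So there are fixed $i$ and $j\le m-2$ for which the event

$$E=\{(i,j)\text{ is frequent and }(i,j+1)\text{ is not}\}$$

has $\mathbb P(E)\ge p:=1/(2dm)$. Apply Lemma 6 with $\kappa=p^2/8$, so that $\eta=\kappa K^{-(m-j-1)}$. It gives $\mathbb P'(E)\ge p/2$. By Lemma 5(a), the expected number of errors under $\mathbb P'$ is at least

$$\eta\;\mathbb E'\,\#\{t:f_t\in\mathcal C_{i,j}\}\ \ge\ \eta K^{m-j}\cdot\frac p2\ =\ \frac{K}{128\,d^3m^3}.$$

This proves (a).

(b) Use infinitely many blocks, with $K_n=2^{n-1}K_1$. We apply Lévy's conditional Borel–Cantelli lemma (Williams, 1991, Theorem 12.15). It shows that, almost surely, infinitely many errors occur whenever the conditional error probabilities given the past have infinite sum.

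If the learner posts infinitely many inadmissible classifiers with positive $\mathbb P$-probability, it therefore makes infinitely many errors with positive $\mathbb P$-probability.

Otherwise, almost surely, some $(i,0)$ is frequent in infinitely many blocks while $(i,m-1)$ is frequent in only finitely many. By countable additivity, there are fixed $i$, $j\le m-2$ and $n_0$ such that the event

$$E=\{(i,j)\text{ is frequent in infinitely many blocks, and }(i,j+1)\text{ in no block }n\ge n_0\}$$

has probability $p>0$. Take $\kappa_n=p^2/(16n^2)$ for $n\ge n_0$, and $\kappa_n=0$ otherwise. Lemma 6 gives $\mathbb P'(E)\ge p/2$.

By Lemma 5(a), the conditional error probabilities in a block where $(i,j)$ is frequent sum to at least $\kappa_nK_n$. This tends to infinity, so infinitely many errors occur with positive $\mathbb P'$-probability.

In both cases the random sequence lies in a single population and is independent of the learner's seed. Fubini's theorem then yields a fixed sequence as claimed. ∎

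### 4.6 Sharpness of the guarantees

*Proof of Theorem 1.* The $O(1)$ entries follow from Theorems 2(a) and 3. If $\sigma/\rho_+$ is not an integer, then $(m-2)\rho_+<\sigma$, and Theorem 2(b) gives $O(T^{1/m})$. The $O(T)$ bounds are trivial.

As $d\to\infty$, $\sigma_d$ decreases to $\sigma$. For large $d$ we thus have $\lfloor\sigma_d/\rho_+\rfloor=\lfloor\sigma/\rho_+\rfloor$. Likewise, $\mu>\sigma$ implies $\mu>\sigma_d$, and $\mu>2\sigma$ implies $\mu>\sigma+\sigma_d$. Theorems 4 and 5 give the lower bounds. ∎

*Proof of Corollary 1.* Here $\sigma=2(d_*-\rho)$. In (a), $\mu\le d_*-\rho<\sigma$, so Theorem 2(a) applies. In (b), the condition on $\rho$ says that $2\sigma<\rho$ and $\mu>3\sigma$. Since $\sigma_d\le2\sigma$, Theorem 4 applies, and Theorems 2(b) and 5 apply with $m=2$. ∎

*Proof of Corollary 2.* Here $\sigma=\mu-\mu_*<\mu$, and $\mu-2\sigma=2\mu_*-\mu$. Also $\sigma/\rho_+=x-1$, so $m=\lceil x\rceil$ when $x$ is not an integer. Apply Theorems 1 and 4. ∎

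**Remark 1.** Three refinements are not settled here.

- We do not determine the deterministic rate at $\mu=\sigma$ or the randomized rate at $\mu=2\sigma$. When $\mu>2\sigma$ and $\sigma/\rho_+$ is an integer, our bounds are $\Omega(T^{1/m})$ and $O(T^{1/(m-1)})$, with $m$ as in Theorem 1.
- In small dimension the exponent may differ from Table 1. For every $d\ge2$ with $\mu>\sigma+\sigma_d$, Theorem 5 still gives an exponent of at least $1/(2m-1)$.
- The radius $D_0$ does not depend on $T$, but we have not optimized it or the other constants.

## A Proof of the auxiliary result

The initialization, the proxies and the separability invariant below are those of Shen et al. (2024). The decrease in distance is estimated as in Gilbert (1966).

*Proof of Proposition 1.* Post $+\infty$ in the first round. Until both labels have appeared, post the constant classifier that matches the label seen so far. This causes at most two margin errors and no manipulation. Store the observed points.

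Let $F$ be the maximum margin classifier of the stored points, with gradient $y$ and margin $\gamma$. Put

$$a=\tfrac12(\rho_++\rho_-+s)=d_*-\tfrac12(\sigma-s),\qquad g=F+a-\rho_- .$$

At an alarm, store a proxy $p$ with the agent's label, and recompute $F$. The proxy is $p=r_t-\alpha y$ if the label is $-1$ and $f_t(r_t)=\alpha$, and $p=r_t$ otherwise. By (1) and the alarm rule,

$$p=A_t+\operatorname{label}(A_t)\,\xi\,y\ \text{ for some }\xi\in[0,\alpha],\qquad \operatorname{label}(A_t)F(p)\le a .$$

All stored points thus have norm at most $\widetilde D:=D+\alpha$.

We claim that $f_*$ has margin at least $d_*$ on the stored points. This holds initially. Assume it holds before an alarm, and let $x_+,x_-$ be closest points of the convex hulls of the two stored classes. Then $z:=x_+-x_-=2\gamma y$ and $F(x_\pm)=\pm\gamma$. The gradient $y_*$ of $f_*$ satisfies $y_*^\top z\ge2d_*$, so $y_*^\top y>0$. The formula for $p$ shows that the claim is preserved. In particular, $d_*\le\gamma\le\widetilde D$ at all times.

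Form $z'$ from $x_+-x_-$ by putting $p$ in place of the endpoint with the same label. Then $y^\top(z-z')\ge\gamma-a$ and $\|z-z'\|\le2\widetilde D$. For every $\beta\in[0,1]$, the new margin $\gamma'$ satisfies

$$4\gamma'^2\le\|z-\beta(z-z')\|^2\le4\gamma^2-4\beta\gamma(\gamma-a)+4\beta^2\widetilde D^2 .$$

Taking $\beta=\gamma(\gamma-a)/(2\widetilde D^2)$ gives $\gamma'^2\le\gamma^2\big(1-(\gamma-a)^2/(4\widetilde D^2)\big)$. Hence

$$\frac1{\gamma'^2}\ge\frac1{\gamma^2}+\frac{(1-a/\gamma)^2}{4\widetilde D^2}\ge\frac1{\gamma^2}+\frac{(1-a/d_*)^2}{4\widetilde D^2}.$$

Since $1/\gamma^2$ never exceeds $1/d_*^2$, there are at most $4\widetilde D^2/(d_*-a)^2=16\widetilde D^2/(\sigma-s)^2$ alarms. The proof of Theorem 2 uses $\mathcal F_s$ only to bound the number of alarms. Adding the two initial errors proves the proposition. ∎
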